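# A short convergence proof for general systems of set-valued variational inclusions, with a corrected cocoercivity hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the existence and convergence theorem of Xiong and Lan for systems of set-valued variational inclusions with relative $(A,\eta)$-maximal monotone operators in Hilbert spaces. As printed, that theorem is false, and we give a counterexample on the real line. We prove it under the relaxed cocoercivity inequality that its original proof actually uses, which coincides with the printed one when the inner operators $g_i$ are identities. The Lipschitz and monotonicity assumptions, the smallness condition and the algorithm are unchanged. The argument varies one unknown at a time, together with all selections attached to it. It also yields a linear rate and the companion theorem for single-valued systems.

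**Keywords:** system of set-valued variational inclusions; relative $(A,\eta)$-maximal monotone operator; resolvent operator; relaxed cocoercivity; linear convergence; counterexample

## 1 Introduction

Systems of variational inequalities and inclusions are commonly solved by turning them into fixed point problems for projections or resolvents. Verma [1] and Cho *et al.* [2] treated systems of variational inequalities in this way. Fang *et al.* [3] considered inclusions with $(H,\eta)$-monotone operators, and Agarwal and Verma [4] introduced relative $(A,\eta)$-maximal monotone operators. Cao [5] studied systems with any finite number of unknowns and set-valued arguments.

On the fixed point side, iterations with set-valued data go back to Nadler [6], and systems of contractions on product spaces to Matkowski [7] and Czerwik [8]. In [9], Nadler's theorem is used to obtain existence for a related system of inclusions without analysing an algorithm.

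Building on [4, 5], Xiong and Lan [10] posed the following problem in real Hilbert spaces $H_1,\dots,H_m$. Given $F_i:H_1\times\cdots\times H_m\to H_i$, $g_i:H_i\to H_i$, $M_i:H_i\to2^{H_i}$ and $U_{ij}:H_j\to2^{H_j}$, find $x_j^*\in H_j$ and $u_{ij}^*\in U_{ij}(x_j^*)$ such that

$$0\in F_i(u_{i1}^*,\dots,u_{im}^*)+M_i\bigl(g_i(x_i^*)\bigr),\qquad i=1,\dots,m.\tag{1.1}$$

**Example 1.1** For single-valued operators $U_{ij}=T_{ij}$, the system reads

$$0\in F_i(T_{i1}x_1^*,\dots,T_{im}x_m^*)+M_i\bigl(g_i(x_i^*)\bigr),\qquad i=1,\dots,m.\tag{1.2}$$

The main result of [10], Theorem 3.1, asserts that a resolvent iteration converges to a solution of (1.1) under Lipschitz, monotonicity and relaxed cocoercivity assumptions, provided certain constants $\theta_1,\dots,\theta_m$ are less than one. Our purpose is to simplify its proof.

One correction is unavoidable. The cocoercivity assumption in [10] is stated at points $x,y$, but the proof applies it with $g_i(x),g_i(y)$ in their place. With the assumption as printed, (1.1) may have no solution (Example 3.1). We therefore assume the inequality that the proof uses, (2.1) below, and obtain every conclusion of the theorem with the same constants $\theta_j$. We know of no earlier correction. Remark 3.2 shows what the printed assumption does give.

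The simplification comes from grouping the unknowns differently. The proof in [10] estimates each equation with all unknowns varying, and then rearranges the resulting sums. We treat the *column* $(x_j,u_{1j},\dots,u_{mj})$ as one variable. The constraints $u_{ij}\in U_{ij}(x_j)$ do not link different columns, so the columns can be changed one at a time. When only column $j$ changes, each $F_i$ changes in only one argument, and $\theta_j$ can be read off directly.

## 2 Preliminaries

Let $H$ be a real Hilbert space and $C(H)$ the family of its nonempty closed subsets. We write $D$ for the Hausdorff distance on $C(H)$, which may be infinite. All constants in the following definitions are positive.

**Definition 2.1** Let $A:H\to H$, $\eta:H\times H\to H$, $M:H\to2^H$ and $U:H\to C(H)$. Each inequality below is required for all $x,y\in H$.

(i) $A$ is *$r$-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge r\|x-y\|^2$, and *$\beta$-Lipschitz* if $\|Ax-Ay\|\le\beta\|x-y\|$.

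(ii) $\eta$ is *$t$-strongly monotone* if $\langle\eta(x,y),x-y\rangle\ge t\|x-y\|^2$, and *$\tau$-Lipschitz* if $\|\eta(x,y)\|\le\tau\|x-y\|$.

(iii) $M$ is *relative $(A,\eta)$-maximal monotone* if $\langle p-q,\eta(Ax,Ay)\rangle\ge0$ for all $p\in M(x)$ and $q\in M(y)$, and $(A+\rho M)(H)=H$ for every $\rho>0$.

(iv) $U$ is *$D$-$\gamma$-Lipschitz* if $D(U(x),U(y))\le\gamma\|x-y\|$.

**Definition 2.2** Let $A_i,g_i:H_i\to H_i$. The operator $F_i$ is *$(U_{ii},c_i,\mu_i)$-relaxed cocoercive with respect to $A_i$ along $g_i$* if

$$\langle f,A_ig_i(x)-A_ig_i(y)\rangle\ge-c_i\|f\|^2+\mu_i\|g_i(x)-g_i(y)\|^2\tag{2.1}$$

whenever $x,y\in H_i$, $u\in U_{ii}(x)$, $v\in U_{ii}(y)$ and $f=F_i(\dots,u,\dots)-F_i(\dots,v,\dots)$. Here $u$ and $v$ occupy the $i$th argument, and the other arguments are arbitrary but the same in both terms.

**Remark 2.1** Inequality (2.1) is exactly the one used in displays (3.8) and (3.15) of [10]. The one printed in [10, Definition 2.3] is

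$$\langle f,A_ix-A_iy\rangle\ge-c_i\|f\|^2+\mu_i\|x-y\|^2.\tag{2.2}$$

The two coincide when $g_i=I$.

The next lemma is due to Agarwal and Verma [4]. We include its proof.

**Lemma 2.1** *Let $A$ be $r$-strongly monotone, let $\eta$ be $t$-strongly monotone and $\tau$-Lipschitz, and let $M$ be relative $(A,\eta)$-maximal monotone. For $\rho>0$, the resolvent $R=(A+\rho M)^{-1}$ is defined on all of $H$, single-valued and $\frac{\tau}{rt}$-Lipschitz.*

*Proof* It is defined everywhere by Definition 2.1(iii). Let $x\in R(z)$ and $y\in R(w)$. Then $z-Ax\in\rho M(x)$ and $w-Ay\in\rho M(y)$, so

$$t\|Ax-Ay\|^2\le\langle Ax-Ay,\eta(Ax,Ay)\rangle\le\langle z-w,\eta(Ax,Ay)\rangle\le\tau\|z-w\|\,\|Ax-Ay\|.$$

Hence $r\|x-y\|\le\|Ax-Ay\|\le\frac{\tau}{t}\|z-w\|$. The case $z=w$ gives single-valuedness. □

## 3 Iterative algorithm and convergence analysis

We use the following assumptions, for $i,j=1,\dots,m$.

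* **(H1)** The operators $\eta_i$, $A_i$, $g_i$ on $H_i$ are strongly monotone with constants $t_i,r_i,\delta_i$ and Lipschitz with constants $\tau_i,\beta_i,\xi_i$, respectively. The operator $M_i$ is relative $(A_i,\eta_i)$-maximal monotone.
* **(H2)** $U_{ij}:H_j\to C(H_j)$ is $D$-$\gamma_{ij}$-Lipschitz, and $F_i$ is $\zeta_{ij}$-Lipschitz in its $j$th argument.
* **(H3)** $F_i$ satisfies (2.1).

Fix $\rho_i>0$, and put $R_i=(A_i+\rho_iM_i)^{-1}$ and $L_i=\tau_i/(r_it_i)$. The constants of [10, (3.5)] are

$$\theta_j=\sqrt{1-2\delta_j+\xi_j^2}+L_j\sqrt{\beta_j^2\xi_j^2-2\rho_j\mu_j\delta_j^2+(2\rho_jc_j+\rho_j^2)\zeta_{jj}^2\gamma_{jj}^2}+\sum_{i\ne j}L_i\rho_i\zeta_{ij}\gamma_{ij},\tag{3.1}$$

where the radicands are understood to be nonnegative. Set $\theta=\max_j\theta_j$.

Give $X=H_1\times\cdots\times H_m$ the complete norm $\|x\|_*=\sum_j\|x_j\|$. Call a pair $(x,u)$, with $x\in X$ and $u=(u_{ij})$, *admissible* if $u_{ij}\in U_{ij}(x_j)$ for all $i,j$. Write $u_i=(u_{i1},\dots,u_{im})$, and define $\Phi=(\Phi_1,\dots,\Phi_m)$ by

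$$\Phi_i(x,u)=x_i-g_i(x_i)+R_i\bigl[A_ig_i(x_i)-\rho_iF_i(u_i)\bigr].$$

By (H1), (H2) and Lemma 2.1, $\Phi$ is continuous. By the definition of $R_i$, the equation $\Phi_i(x,u)=x_i$ says that $-F_i(u_i)\in M_i(g_i(x_i))$. Thus the solutions of (1.1) are the admissible pairs with $\Phi(x,u)=x$.

**Lemma 3.1** *Assume* (H1)–(H3). *If $(x,u)$ and $(y,v)$ are admissible and*

$$\|u_{ij}-v_{ij}\|\le\gamma_{ij}\|x_j-y_j\|\quad\text{for all }i,j,\tag{3.2}$$

*then $\|\Phi(x,u)-\Phi(y,v)\|_*\le\sum_j\theta_j\|x_j-y_j\|\le\theta\|x-y\|_*$.*

*Proof* Pass from $(x,u)$ to $(y,v)$ by replacing one column at a time. Every intermediate pair is admissible, and consecutive pairs satisfy (3.2). By the triangle inequality, we may therefore assume that the two pairs differ only in column $j$. Put

$$h=x_j-y_j,\qquad e=g_j(x_j)-g_j(y_j),\qquad a=A_jg_j(x_j)-A_jg_j(y_j),\qquad f_i=F_i(u_i)-F_i(v_i).$$

Lemma 2.1 gives

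$$\|\Phi(x,u)-\Phi(y,v)\|_*\le\|h-e\|+L_j\|a-\rho_jf_j\|+\sum_{i\ne j}L_i\rho_i\|f_i\|.\tag{3.3}$$

Only the $j$th argument of $F_i$ has changed, so $\|f_i\|\le\zeta_{ij}\gamma_{ij}\|h\|$ for every $i$. By (H1), $\delta_j\|h\|\le\|e\|\le\xi_j\|h\|$ and $\|a\|\le\beta_j\xi_j\|h\|$. Expanding the squares and using $\langle e,h\rangle\ge\delta_j\|h\|^2$ and (2.1), we get

$$\begin{aligned}
\|h-e\|^2&\le(1-2\delta_j+\xi_j^2)\|h\|^2,\\
\|a-\rho_jf_j\|^2&\le\|a\|^2-2\rho_j\mu_j\|e\|^2+(2\rho_jc_j+\rho_j^2)\|f_j\|^2\\
&\le\bigl(\beta_j^2\xi_j^2-2\rho_j\mu_j\delta_j^2+(2\rho_jc_j+\rho_j^2)\zeta_{jj}^2\gamma_{jj}^2\bigr)\|h\|^2.
\end{aligned}$$

So the three terms of (3.3) are bounded by $\|h\|$ times the corresponding terms of (3.1). □

**Algorithm 3.1** ([10]) Fix $\lambda\in(0,1]$ and an admissible pair $(x^0,u^0)$. For $n\ge0$, set

$$x^{n+1}=(1-\lambda)x^n+\lambda\Phi(x^n,u^n),\tag{3.4}$$

and pick any $u_{ij}^{n+1}\in U_{ij}(x_j^{n+1})$ with

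$$\|u_{ij}^{n+1}-u_{ij}^n\|\le\Bigl(1+\frac1{n+1}\Bigr)D\bigl(U_{ij}(x_j^{n+1}),U_{ij}(x_j^n)\bigr).\tag{3.5}$$

Such a choice exists. The Hausdorff distance in (3.5) is finite by (H2). If it is positive, the right side exceeds the distance from $u_{ij}^n$ to $U_{ij}(x_j^{n+1})$. If it is zero, the two closed sets coincide and we keep $u_{ij}^n$.

**Algorithm 3.2** ([10]) For problem (1.2), put $G(x)=\Phi\bigl(x,(T_{ij}x_j)_{i,j}\bigr)$. From any $x^0\in X$, iterate $x^{n+1}=G(x^n)+w^n$, where the errors $w^n\in X$ tend to zero.

**Theorem 3.1** *Assume* (H1)–(H3) *and $\theta<1$. Then* (1.1) *has a solution, and every sequence $(x^n,u^n)$ produced by Algorithm* 3.1 *converges strongly to a solution. The distance to the limit is $O(q^n)$ for every $q\in(1-\lambda+\lambda\theta,1)$.*

*Proof* Fix such a $q$. The assumptions remain true when the $\gamma_{ij}$ are increased, and $\theta$ depends continuously on them. Increase each $\gamma_{ij}$ strictly, but so little that $1-\lambda+\lambda\theta\le q$. For all large $n$, the new constants absorb the factor in (3.5):

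$$\|u_{ij}^{n+1}-u_{ij}^n\|\le\gamma_{ij}\|x_j^{n+1}-x_j^n\|.$$

For these $n$, Lemma 3.1 and (3.4) give

$$\|x^{n+2}-x^{n+1}\|_*\le q\,\|x^{n+1}-x^n\|_*.$$

Hence the increments of $x^n$ and of $u^n$ are $O(q^n)$, and $(x^n,u^n)$ converges at that rate to some $(x^*,u^*)$. The limit is admissible, because $U_{ij}(x_j^*)$ is closed and

$$\operatorname{dist}\bigl(u_{ij}^n,U_{ij}(x_j^*)\bigr)\le\gamma_{ij}\|x_j^n-x_j^*\|\to0.$$

Letting $n\to\infty$ in (3.4) gives $\Phi(x^*,u^*)=x^*$, so $(x^*,u^*)$ solves (1.1). □

**Theorem 3.2** *Assume* (H1)–(H3) *and $\theta<1$, with single-valued $U_{ij}=T_{ij}$. Then* (1.2) *has exactly one solution $x^*$, and Algorithm* 3.2 *converges strongly to it.*

*Proof* Now (3.2) holds for all admissible pairs, so $G$ is a $\theta$-contraction of $X$ by Lemma 3.1. By Banach's theorem it has a unique fixed point $x^*$, which is the unique solution of (1.2). By induction,

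$$\|x^n-x^*\|_*\le\theta^n\|x^0-x^*\|_*+\sum_{k=0}^{n-1}\theta^k\|w^{n-1-k}\|_*.$$

The right side tends to zero by dominated convergence. □

**Remark 3.1** The map $\Phi$, the sum norm and the two expansions of squares are taken from [10], and the passage to the limit is Nadler's argument [6]. The reduction to one column is a nonlinear form of the familiar fact that the $\ell^1$ operator norm of a matrix is its largest absolute column sum.

In [10], arguments are changed one at a time inside each $F_i$. Doing this once for the whole map $\Phi$ replaces the diagonal and off-diagonal splitting, the telescoping estimate and the rearrangement of double sums in [10, (3.6), (3.9), (3.12)]. Enlarging the $\gamma_{ij}$ removes the $n$-dependent contraction constants. The second set of estimates [10, (3.13)–(3.18)] is not needed at all.

We finally show that (2.1) cannot be replaced by (2.2) in these theorems.

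**Example 3.1** Let $m=1$ and $H_1=\mathbb R$, and drop the indices. Take

$$A=I,\quad\eta(x,y)=x-y,\quad U(x)=\{x\},\quad F(u)=1-u,\quad g(x)=\tfrac32x,\quad M(y)=\{\tfrac23y\}.$$

Then (H1) and (H2) hold with $r=\beta=t=\tau=\gamma=\zeta=1$ and $\delta=\xi=\frac32$. Inequality (2.2) holds with $c=3$ and $\mu=2$, since

$$(F(x)-F(y))(x-y)=-(x-y)^2=-3\,(F(x)-F(y))^2+2\,(x-y)^2.$$

For $\rho=\frac32$, formula (3.1) gives

$$\theta=\sqrt{1-3+\tfrac94}+\sqrt{\tfrac94-\tfrac{27}2+9+\tfrac94}=\tfrac12<1.$$

Thus all the printed hypotheses of [10, Theorems 3.1 and 3.2] are satisfied. However, $F(x)+M(g(x))=\{1\}$ for every $x$, so there is no solution. Algorithm 3.1 produces the divergent sequence $x^n=x^0-\frac34\lambda n$.

**Remark 3.2** If every $g_i$ is the identity, Theorems 3.1 and 3.2 contain the printed statements of [10] without change. For general $g_i$, one may keep (2.2) and correct the constant instead.

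Let $\omega_j\ge0$ be a Lipschitz constant of $A_jg_j-A_j$; the value $\beta_j(1+\xi_j)$ always works. In the proof of Lemma 3.1, (2.2) and the Cauchy–Schwarz inequality give

$$\langle f_j,a\rangle\ge-c_j\|f_j\|^2+\mu_j\|h\|^2-\omega_j\|f_j\|\,\|h\|\ge-c_j\|f_j\|^2+(\mu_j-\omega_j\zeta_{jj}\gamma_{jj})\|h\|^2.$$

Cocoercivity is used nowhere else. So both theorems also hold under (H1), (H2) and (2.2), provided $\theta<1$ after $\mu_j\delta_j^2$ is replaced in (3.1) by $\mu_j-\omega_j\zeta_{jj}\gamma_{jj}$.
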